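\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\Code}{\mathsf{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}

\title{Correcting Errors up to Half the Designed Distance in Nonbinary Expander Codes with Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The linear-programming decoder is studied for expander codes over an arbitrary finite field. Let $\delta_A,\delta_B<1$ be the relative minimum distances of the constituent codes, and let $\gamma<\sqrt{\delta_A\delta_B}$ bound the normalized second eigenvalue of the graph. It is proved that every error pattern of relative weight below $D/2$ is corrected, where $D\ge(\delta_A\delta_B-\gamma\sqrt{\delta_A\delta_B})/(1-\gamma)$ is the designed distance determined by these three parameters. This at least doubles the radius obtained by Skachek, and answers a question that he posed. For rational $\delta_A,\delta_B$ and positive $\gamma$, no decoder can guarantee a larger fraction in terms of the same parameters. For Reed--Solomon constituent codes of any length, a variant of the decoder attains this radius, with $\delta_A$ and $\delta_B$ reduced by $\eps$, in time polynomial in the code length, the field size and $1/\eps$.
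\end{abstract}

\section{Introduction}
\label{sec:introduction}

Expander codes combine the graph construction of Tanner~\cite{Tanner} with graphs that have a small second eigenvalue. Sipser and Spielman~\cite{SS} showed that a constant fraction of errors in such codes can be corrected in linear time. In the bipartite version~\cite{Zemor},~\cite{BZ02}, the symbols are placed on the edges of a regular bipartite graph, and each side of the graph has its own constituent code. Let $\delta_A$ and $\delta_B$ be the relative minimum distances of these two codes, and let $\gamma$ be the normalized second eigenvalue. Roth and Skachek~\cite{RS} proved that the relative minimum distance of the expander code is at least
\begin{equation}
\frac{\delta_A\delta_B-\gamma\sqrt{\delta_A\delta_B}}{1-\gamma}\;.
\label{eq:RS-distance}
\end{equation}

Linear-programming (LP) decoding was introduced by Feldman, Wainwright and Karger~\cite{FWK}, and it was carried over to nonbinary codes in~\cite{FSBG}. Its ability to correct a constant fraction of adversarial errors was established in~\cite{FMSSW}. For binary codes on the edges of an expander, Feldman and Stein~\cite{FS} obtained a radius of about a quarter of~(\ref{eq:RS-distance}). The pseudoweight bound of Kelley and Sridhara~\cite[Theorem~3]{KS} corresponds to the same radius. Skachek~\cite{Skachek} treated all finite fields. His main theorem states that the LP decoder corrects a fraction
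\begin{equation}
\frac{\theta_A\theta_B-2\gamma\sqrt{\theta_A\theta_B}}{4(1-\gamma)}
\label{eq:old-LP}
\end{equation}
of errors when $\gamma\le\frac12\sqrt{\theta_A\theta_B}$, where $\theta_A<\delta_A$ and $\theta_B<\delta_B$ are roundings of the two distances. He asked whether linear programming can reach a fraction close to $\frac12\delta_A\delta_B$.

Other decoders do better than~(\ref{eq:old-LP}). Linear-time decoders that use reliability information were given in~\cite{SR},~\cite{BZ05},~\cite{RS}. The one in~\cite{RS} requires $\gamma<\frac12\sqrt{\delta_A\delta_B}$, and it corrects any fraction below
\begin{equation}
\frac{\delta_A\delta_B-2\gamma\sqrt{\delta_A\delta_B}}{2(1-\gamma)}\;.
\label{eq:old-GMD}
\end{equation}
This reaches half of~(\ref{eq:RS-distance}) only in the limit $\gamma\to0$. For $\delta_A=\delta_B=\delta$, Jeronimo, Srivastava and Tulsiani~\cite{JST} used the sum-of-squares hierarchy to list decode almost up to the Johnson radius associated with $\delta(\delta-\gamma)$; their distance certificate gives this value for $\gamma\le\delta/3$. Faster list decoders with larger radii are known when $\gamma$ is sufficiently small~\cite{ST},~\cite{JS}.

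In this paper we determine the fraction of errors that the decoder of~\cite{Skachek} is guaranteed to correct. We work with a designed distance $D=D(\delta_A,\delta_B,\gamma)$, defined for $\delta_A,\delta_B<1$ and $\gamma<\sqrt{\delta_A\delta_B}$. It equals~(\ref{eq:RS-distance}) if $\delta_A=\delta_B$ or $\gamma=0$, and it is larger otherwise. There are three results.
\begin{itemize}
\item Over every finite field, the LP decoder corrects every error pattern of relative weight less than $D/2$ (Theorem~\ref{thm:main}). Erasures and symbol reliabilities are allowed as well. The radius exceeds~(\ref{eq:old-GMD}) for every $\gamma>0$, and it is positive whenever~(\ref{eq:RS-distance}) is. We know of no earlier polynomial-time decoder that attains half of~(\ref{eq:RS-distance}) throughout this range.
\item For rational $\delta_A,\delta_B$ and $\gamma>0$, there are arbitrarily long expander codes with these parameters whose relative distance is arbitrarily close to $D$ (Theorem~\ref{thm:tight}). Thus $D/2$ is optimal among all unique decoders.
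\item The linear program has a variable for each constituent codeword, so its size is exponential in the degree of the graph. For generalized Reed--Solomon (GRS) constituent codes, we reduce the running time to a polynomial in the code length, the field size and $1/\eps$, at the cost of replacing $\delta_A,\delta_B$ by $\delta_A-\eps,\delta_B-\eps$ (Theorem~\ref{thm:GRS}).
\end{itemize}

The proofs in~\cite{FS} and~\cite{Skachek} build a dual witness from an orientation of the erroneous edges. We argue in the primal. A feasible point is rescaled, a nonlinear potential is attached to each vertex, and the eigenvalue inequality is applied once, to the vector of potentials. Eigenvalue inequalities were applied to pseudocodewords by Vontobel and Koetter~\cite{VK}, in their bound for the Gaussian channel. The main new ingredient here is the potential. It allows us to use the distances between all pairs of local codewords, in addition to their distances from the transmitted one.

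Sections~\ref{sec:defs} and~\ref{sec:decoder} describe the codes and the decoder. Section~\ref{sec:local} contains the inequalities that hold at a single vertex or edge, and Section~\ref{sec:main} combines them into the main theorem. Tightness is proved in Section~\ref{sec:tight}, and GRS constituent codes are treated in Section~\ref{sec:GRS}. Section~\ref{sec:discussion} compares the bounds numerically.

\section{Code Construction}
\label{sec:defs}

We follow the notation of~\cite{Skachek}. The graph $\graph=(A\cup B,E)$ is simple, connected, bipartite and $\Delta$-regular, with $|A|=|B|=n>1$ and $V=A\cup B$. Thus $|E|=\Delta n$ and $\Delta\ge2$. The set $V$ is ordered, and the set $E(v)$ of edges at a vertex $v$ is ordered according to their other endpoints. An edge is always written as $\{u,v\}$ with $u\in A$ and $v\in B$.

Let $\code_A$ and $\code_B$ be nonzero linear codes of length $\Delta$ over $\ff=\ff_q$. Put $\code(v)=\code_A$ for $v\in A$ and $\code(v)=\code_B$ for $v\in B$. The expander code is
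\[
\Code=\big\{\bm c\in\ff^{|E|}\;:\;(\bm c)_{E(v)}\in\code(v)\text{ for all }v\in V\big\}\;,
\]
where $(\bm c)_{E(v)}$ is the restriction of $\bm c$ to $E(v)$. Hamming distance is denoted by $\dist(\cdot,\cdot)$, and $x_+$ stands for $\max\{x,0\}$.

Let $\gamma_\graph\Delta$ be the second largest eigenvalue of the adjacency matrix of $\graph$. It is also the second largest singular value of the biadjacency matrix. We fix real numbers $\delta_A,\delta_B,\gamma$ such that $\code_A$ and $\code_B$ have minimum distances at least $\delta_A\Delta$ and $\delta_B\Delta$, and
\begin{equation}
0<\delta_A,\delta_B<1\;,\qquad \gamma_\graph\le\gamma<\sqrt{\delta_A\delta_B}\;.
\label{eq:assumptions}
\end{equation}
For $\bm x\in\mathbb R^A$ with $\sum_u x_u=0$ and any $\bm x'\in\mathbb R^B$, we then have
\begin{equation}
\sum_{\{u,v\}\in E}x_ux'_v\le\gamma\Delta\,\|\bm x\|\,\|\bm x'\|\;,
\label{eq:spectral}
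\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

{\em Definition:} The \emph{designed distance} $D=D(\delta_A,\delta_B,\gamma)$ is the smaller root of
\[
\Pi(x)=(\delta_A\delta_B-x)^2-\gamma^2(\delta_A-x)(\delta_B-x)\;.
\]

The quadratic $\Pi$ is convex, $\Pi(0)>0$ and $\Pi(\delta_A\delta_B)\le0$. Hence $0<D\le\delta_A\delta_B$, and
\begin{equation}
\delta_A\delta_B-D=\gamma\sqrt{(\delta_A-D)(\delta_B-D)}\;.
\label{eq:D}
\end{equation}
The square root is at most $\sqrt{\delta_A\delta_B}-D$, with equality only for $\delta_A=\delta_B$. So $D$ is at least~(\ref{eq:RS-distance}), with equality exactly when $\delta_A=\delta_B$ or $\gamma=0$. Equation~(\ref{eq:D}) is the equality case of the first inequality in~\cite[Lemma~3.2]{RS}, for a codeword whose nonzero sub-blocks all have minimum weight. We claim no novelty for $D$ as a bound on the minimum distance; see also~\cite{HJ}.

\section{Linear-Programming Decoder}
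\label{sec:decoder}

The decoder has a variable $f_e^{(\alpha)}$ for each $e\in E$ and $\alpha\in\ff$, and a variable $w_{v,\bm b}$ for each $v\in V$ and $\bm b\in\code(v)$. The polytope $\cQ$ consists of the pairs $(\bm f,\bm w)$ such that, for all $v\in V$, $e\in E(v)$ and $\alpha\in\ff$,
\begin{equation}
\bm w\ge0\;,\qquad
\sum_{\bm b\in\code(v)}w_{v,\bm b}=1\;,\qquad
f_e^{(\alpha)}=\sum_{\bm b\in\code(v)\,:\,b_e=\alpha}w_{v,\bm b}\;.
\label{eq:LP}
\end{equation}
For a word $\bm z$, let $\Xi(\bm z)$ be the vector whose $(e,\alpha)$ entry is $1$ if $z_e=\alpha$, and $0$ otherwise. Each $\bm c\in\Code$ gives a point of $\cQ$ with $\bm f=\Xi(\bm c)$.

The input is a received word $\bm y\in\ff^{|E|}$, together with reliabilities $\rho_e\in[0,1]$. Put $\gamma_e^{(\alpha)}=-\rho_e$ for $\alpha=y_e$, and $\gamma_e^{(\alpha)}=\rho_e$ for $\alpha\ne y_e$. The decoder minimizes
\begin{equation}
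\cost(\bm f)=\sum_{e\in E}\sum_{\alpha\in\ff}\gamma_e^{(\alpha)}f_e^{(\alpha)}
=\sum_{e\in E}\rho_e\big(1-2f_e^{(y_e)}\big)
\label{eq:cost}
\end{equation}
over $\cQ$. If the optimum found has the form $\bm f=\Xi(\bm z)$, it outputs $\bm z$; otherwise it reports a failure. When all $\rho_e$ equal $1$, this is exactly the decoder of~\cite{Skachek}. An erasure is represented by $\rho_e=0$.

To prove that the output is $\bm c$, it suffices to show that $\cost(\bm f)>\cost(\Xi(\bm c))$ for every feasible $\bm f\ne\Xi(\bm c)$.

\section{Local Weights and Potentials}
\label{sec:local}

Fix a codeword $\bm c\in\Code$, a point $(\bm f,\bm w)\in\cQ$ and a scale $\lambda\ge0$. Write $\bm c_v=(\bm c)_{E(v)}$. At each vertex and each edge, we record the total weight and the largest single weight placed away from $\bm c$:
\begin{align*}
p_v&=\lambda\sum_{\bm b\ne\bm c_v}w_{v,\bm b}\;, &
m_v&=\lambda\max_{\bm b\ne\bm c_v}w_{v,\bm b}\;,\\
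p_e&=\lambda\sum_{\alpha\ne c_e}f_e^{(\alpha)}\;, &
m_e&=\lambda\max_{\alpha\ne c_e}f_e^{(\alpha)}\;.
\end{align*}
For $j\in V\cup E$ we have $0\le m_j\le p_j$, and we define
\begin{equation}
T_j=\min\{p_j,\;1,\;2-m_j\}=\min\{p_j,1\}-(m_j-1)_+\;.
\label{eq:T}
\end{equation}
Our aim is to show that, unless $\bm f=\Xi(\bm c)$, the average of $T_e$ over the edges is at least $D$ at some scale.

Whenever a single vertex $v$ is considered, sums over $e$ range over $E(v)$, and $d$ denotes $\delta_A\Delta$ if $v\in A$ and $\delta_B\Delta$ if $v\in B$. The first lemma collects everything that we use about the constituent codes.

\begin{lemma}
\label{lem:local}
The following hold at every vertex $v$.
\begin{enumerate}
\item[(a)] $p_e\le p_v$ for all $e\in E(v)$, and $\sum_e p_e\ge d\,p_v$.
\item[(b)] At least $d$ edges $e\in E(v)$ satisfy $m_e\ge m_v$.
\item[(c)] If $p_v\le2$, then $\sum_eT_e\ge d\,T_v$.
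\item[(d)] If $1<p_v\le2$ and $s\ge\max\{1,m_v\}$, then
$\sum_e\big(\min\{p_e,1\}-(m_e-s)_+\big)\ge d$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Parts (a) and (b) follow from~(\ref{eq:LP}), because each $\bm b\ne\bm c_v$ differs from $\bm c_v$ in at least $d$ positions. If $p_v\le1$, then $T_v=p_v$ and $T_e=p_e$, so (c) follows from (a).

Assume that $1<p_v\le2$. The sum in (d) is nondecreasing in $s$, so we may take $s=\max\{1,m_v\}$. Give each $\bm b\ne\bm c_v$ the mass $\lambda w_{v,\bm b}$, and give $\bm c_v$ the mass $2-p_v<1$. The total mass is $2$. The codewords with $b_e\ne c_e$ have mass $p_e$. For $\alpha\ne c_e$, the codewords with $b_e\ne\alpha$ have mass $2-\lambda f_e^{(\alpha)}$.

{\em Case 1: $m_v\le1$.} We use systematic sampling~\cite{Madow}. Partition $[0,2)$ into half-open intervals, one per codeword, with lengths equal to the masses. Choose $U$ uniformly in $[0,1)$, and let $\bm b$ and $\bm b'$ be the codewords whose intervals contain $U$ and $U+1$. No interval is longer than $1$. Hence $\bm b\ne\bm b'$, and each codeword belongs to the pair with probability equal to its mass.

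If $b_e\ne b'_e$, then for any given symbol, one of $b_e,b'_e$ differs from that symbol. Apply this to $c_e$ and to a symbol attaining $m_e$. It gives
\[
\Pr[b_e\ne b'_e]\le\min\{p_e,1,2-m_e\}=T_e\;.
\]
So $\sum_eT_e$ is at least the expectation of $\dist(\bm b,\bm b')$, which is at least $d$. Since $T_v=1$ and $s=1$, this proves both (c) and (d).

{\em Case 2: $m_v>1$.} Let $\bm z$ be the codeword of mass $m_v$, and let $g_e$ be the mass of the codewords with $b_e\ne z_e$. Then $g_e\le2-m_v<1$, and $\sum_eg_e\ge d(2-m_v)$. If $z_e=c_e$, then $p_e=g_e<1$. If $z_e\ne c_e$, then the symbol $z_e$ carries more than half of the total mass, and so $m_e=2-g_e\ge m_v$. In both situations $T_e=g_e$. As $T_v=2-m_v$, part (c) follows.

The summand in (d) equals $T_e$ when $z_e=c_e$, and it equals $T_e+m_v-1$ on the at least $d$ edges with $z_e\ne c_e$. The sum is therefore at least $d(2-m_v)+d(m_v-1)=d$.
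\end{IEEEproof}

We now introduce the continuous nondecreasing function
\[
\psi(x)=\begin{cases}
1-\sqrt{1-x} & \text{if }0\le x\le1\;,\\
1+(2x-3)_+ & \text{if }1\le x\le2\;,\\
x & \text{if }x\ge2\;.
\end{cases}
\]

{\em Definition:} The \emph{potential} of a vertex $v$ is
\[
\phi_v=\begin{cases}
\psi(p_v) & \text{if }m_v\le1\;,\\
\max\big\{\psi(p_v),\;1+\sqrt{m_v-1}\big\} & \text{if }m_v>1\;.
\end{cases}
\]

{\em Definition:} An edge $e\in E(v)$ is \emph{heavy at $v$} if $m_e>1$ and $1+\sqrt{m_e-1}\ge\phi_v$. Put
\[
F_{v,e}=\begin{cases}
1+\sqrt{m_e-1} & \text{if $e$ is heavy at $v$}\;,\\
\psi(p_e) & \text{otherwise}\;.
\end{cases}
\]
The \emph{share} of $v$ in $e$ is
\[
I_{v,e}=F_{v,e}(2\phi_v-F_{v,e})=\phi_v^2-(\phi_v-F_{v,e})^2\;.
\]

The two square roots come from solving $F(2-F)=T_e$ for $F$. The next lemma bounds the shares from above at an edge, and the one after it bounds them from below at a vertex.

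\begin{lemma}
\label{lem:edge}
Every edge $e=\{u,v\}$ satisfies $I_{u,e}+I_{v,e}\le2\phi_u\phi_v$.
\end{lemma}

\begin{IEEEproof}
The claim is equivalent to
\[
(\phi_u-\phi_v)^2\le(\phi_u-F_{u,e})^2+(\phi_v-F_{v,e})^2\;.
\]
By symmetry, assume that $\phi_u\le\phi_v$. If $e$ is heavy at $v$, then it is heavy at $u$, and $F_{u,e}\ge\phi_v\ge\phi_u$. In this case the first term on the right suffices. Otherwise $F_{v,e}=\psi(p_e)\le\psi(p_u)\le\phi_u\le\phi_v$, and the second term suffices.
\end{IEEEproof}

\begin{lemma}
\label{lem:vertex}
Every vertex $v$ satisfies
\begin{align}
\sum_eI_{v,e}&\ge d\,\phi_v^2\;,\label{eq:first}\\
\sum_e(I_{v,e}+T_e)&\ge2d\,\phi_v\;.\label{eq:second}
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $\phi$, $F_e$ and $I_e$ for $\phi_v$, $F_{v,e}$ and $I_{v,e}$. An edge with $p_e\le1$ is not heavy, and it satisfies $p_e=F_e(2-F_e)$. Since $2\phi-F_e\ge\phi(2-F_e)$ for $\phi\ge1$, we get
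\begin{equation}
I_e\ge\phi\,p_e\qquad\text{whenever }p_e\le1\le\phi\;.
\label{eq:small}
\end{equation}

{\em Case 1: $p_v\le1$.} Here $F_e\le\phi\le1$ and $T_v=p_v=\phi(2-\phi)$. The identity
\[
(2-\phi)(2\phi-F_e)-\phi(2-F_e)=2(\phi-F_e)(1-\phi)
\]
shows that $(2-\phi)I_e\ge\phi\,p_e$. Summing and using Lemma~\ref{lem:local}(a) gives~(\ref{eq:first}). Adding Lemma~\ref{lem:local}(c) gives~(\ref{eq:second}).

{\em Case 2: $1<p_v\le2$.} Here $\phi=1+\eta$, where
\[
\eta=\max\big\{2p_v-3,\;\sqrt{(m_v-1)_+}\big\}\in[0,1]\;.
\]
We have $T_v=1-(m_v-1)_+\ge1-\eta^2=2\phi-\phi^2$. So~(\ref{eq:second}) again follows from~(\ref{eq:first}) and Lemma~\ref{lem:local}(c), and only~(\ref{eq:first}) needs a proof. Put
\[
L_e=\min\{p_e,1\}-(m_e-1-\eta^2)_+\;.
\]
By Lemma~\ref{lem:local}(d) with $s=1+\eta^2$, we have $\sum_eL_e\ge d$. There are three kinds of edges.
\begin{itemize}
\item If $p_e\le1$, then $L_e=p_e$, and $I_e\ge(1+\eta)p_e$ by~(\ref{eq:small}).
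\item If $p_e>1$ and $e$ is not heavy, then $m_e\le1+\eta^2$, so $L_e=1$. Moreover $F_e=1+\zeta$, where $\zeta=(2p_e-3)_+\le\eta$. Hence
\[
I_e=1+2\eta+\zeta(2\eta-\zeta)\ge1+2\eta+\eta\zeta=(1-\eta)L_e+\eta(3+\zeta)\;.
\]
\item If $e$ is heavy, then $F_e=1+\xi$, where $\xi=\sqrt{m_e-1}\in[\eta,1]$, and $L_e=1-(\xi^2-\eta^2)$. From $\xi+\eta\le2$ we get $\xi-\eta\le(1-\eta)(\xi+\eta)$. Hence
\[
I_e=\phi^2-(\xi-\eta)^2\ge\phi^2-(1-\eta)(1-L_e)=(1-\eta)L_e+\eta(3+\eta)\;.
\]
\end{itemize}

Suppose first that $\eta=2p_v-3$. Since $3+\zeta\ge2p_e$ and $3+\eta\ge2p_e$, edges of all three kinds satisfy $I_e\ge(1-\eta)L_e+2\eta\,p_e$. By Lemma~\ref{lem:local}(a),
\[
\sum_eI_e\ge d\,(1-\eta+2\eta\,p_v)=d\,\big(1-\eta+\eta(3+\eta)\big)=d\,\phi^2\;.
\]

Suppose next that $\eta=\sqrt{(m_v-1)_+}$. Edges of the first two kinds satisfy $I_e\ge L_e$. Heavy edges have $L_e\le1$, and so they satisfy $I_e\ge L_e+\phi^2-1$. If $\eta=0$, this already gives~(\ref{eq:first}). If $\eta>0$, then the edges in Lemma~\ref{lem:local}(b) are heavy, and thus $\sum_eI_e\ge d+d(\phi^2-1)=d\,\phi^2$.

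{\em Case 3: $p_v>2$.} Since $1+\sqrt{p_v-1}<p_v$, we have $\phi=p_v$, and no edge is heavy. We claim that $I_e\ge\phi\,p_e$ for all $e$. For $p_e\le1$ this is~(\ref{eq:small}). For $p_e\ge2$ it holds because $F_e=p_e\le\phi$. For $1\le p_e\le2$ we have $1\le F_e\le2$ and $p_e\le1+F_e/2$, and so
\[
I_e-\phi\,p_e\ge\phi\big(\tfrac32F_e-1\big)-F_e^2\ge3F_e-2-F_e^2=(F_e-1)(2-F_e)\ge0\;.
\]
The claim and Lemma~\ref{lem:local}(a) give~(\ref{eq:first}).

For~(\ref{eq:second}) it is enough, by the same lemma, to check that $I_e+T_e\ge2p_e$. If $p_e\le2$, this holds because $T_e\ge0$ and $\phi>2$. If $p_e>2$, then $I_e+T_e\ge p_e^2+2-p_e\ge2p_e$.
\end{IEEEproof}

\section{Correcting Errors up to Half the Designed Distance}
\label{sec:main}

We now choose the scale and use the expansion of $\graph$.

\begin{proposition}
\label{prop:global}
Assume~(\ref{eq:assumptions}). Let $\bm c\in\Code$ and $(\bm f,\bm w)\in\cQ$, with $\bm f\ne\Xi(\bm c)$. Then there is a scale $\lambda>0$ at which
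\[
\sum_{e\in E}T_e\ge D\,|E|\;.
\]
\end{proposition}

\begin{IEEEproof}
Put $a=D/\delta_A$ and $b=D/\delta_B$, so that $0<a\le\delta_B<1$ and $0<b\le\delta_A<1$. Define
\[
\kappa_A=\frac{\delta_A-b}{1-a}\;,\qquad
\kappa_B=\frac{\delta_B-a}{1-b}\;,\qquad
\nu_A=1-\frac{\kappa_A}{\delta_A}\;,\qquad
\nu_B=1-\frac{\kappa_B}{\delta_B}\;.
\]
Then $\kappa_A,\kappa_B\ge0$, and~(\ref{eq:D}) gives $\kappa_A\kappa_B=\gamma^2$. Since $b/\delta_A=a/\delta_B$ exceeds both $a$ and $b$, we have $\nu_A,\nu_B\in(0,1]$. The definitions also give
\begin{equation}
\nu_A\delta_A=b-a\kappa_A\;,\qquad\nu_B\delta_B=a-b\kappa_B\;.
\label{eq:nu}
\end{equation}

Each $\phi_v$ is a continuous function of $\lambda$, because $\psi(p_v)\ge1$ at the scale where $m_v=1$. All potentials vanish at $\lambda=0$. As $\bm f\ne\Xi(\bm c)$, some edge $e$ has $p_e>0$ for $\lambda>0$. The potential of its endpoint in $A$ then tends to infinity with $\lambda$. So we can fix $\lambda>0$ such that
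\[
\frac1n\sum_{u\in A}\phi_u=a\;.
\]

In what follows, a bar denotes the average over the edges $e=\{u,v\}$. By regularity, for a quantity that depends only on $u$ (only on $v$), this is also its average over $A$ (over $B$). Put
\[
N_A=\overline{(\phi_u-a)^2}\;,\qquad N_B=\overline{(\phi_v-b)^2}\;.
\]
The numbers $\phi_u-a$, $u\in A$, sum to zero. By~(\ref{eq:spectral}),
\begin{equation}
2\,\overline{(\phi_u-a)(\phi_v-b)}\le2\gamma\sqrt{N_AN_B}\le\kappa_AN_A+\kappa_BN_B\;.
\label{eq:upper}
\end{equation}

At a vertex $u\in A$, add~(\ref{eq:first}) and~(\ref{eq:second}) with the coefficients $1-\nu_A$ and $\nu_A$. By~(\ref{eq:nu}),
\[
\frac1\Delta\sum_{e\in E(u)}(I_{u,e}+\nu_AT_e)
\ge\kappa_A\phi_u^2+2\nu_A\delta_A\phi_u
=\kappa_A(\phi_u-a)^2+2b\,\phi_u-\kappa_Aa^2\;.
\]
In the same way, at a vertex $v\in B$,
\[
\frac1\Delta\sum_{e\in E(v)}(I_{v,e}+\nu_BT_e)
\ge\kappa_B(\phi_v-b)^2+2a\,\phi_v-\kappa_Bb^2\;.
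\]
Average these inequalities over $A$ and over $B$, add the results, and apply Lemma~\ref{lem:edge}:
\[
2\,\overline{\phi_u\phi_v}+(\nu_A+\nu_B)\,\overline{T_e}
\ge\kappa_AN_A+\kappa_BN_B+2b\,\overline{\phi_u}+2a\,\overline{\phi_v}-\kappa_Aa^2-\kappa_Bb^2\;.
\]
By~(\ref{eq:upper}), the right-hand side is at least $2\,\overline{\phi_u\phi_v}+2ab-\kappa_Aa^2-\kappa_Bb^2$. Using~(\ref{eq:nu}) once more,
\[
(\nu_A+\nu_B)\,\overline{T_e}\ge a(b-a\kappa_A)+b(a-b\kappa_B)=(\nu_A+\nu_B)\,D\;.
\]
Dividing by $\nu_A+\nu_B>0$ completes the proof.
\end{IEEEproof}

We can now prove our main result.

\begin{theorem}
\label{thm:main}
Let $\Code$ be an expander code over any finite field, assume~(\ref{eq:assumptions}), and let $\bm c\in\Code$. The LP decoder outputs $\bm c$ whenever
\begin{equation}
\sum_{e\,:\,y_e=c_e}(1-\rho_e)+\sum_{e\,:\,y_e\ne c_e}(1+\rho_e)<D\,\Delta n\;.
\label{eq:Forney}
\end{equation}
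In particular, it corrects any $t$ errors and $s$ erasures with $2t+s<D\Delta n$. With all $\rho_e=1$, it corrects every error pattern of size less than $\frac12D\Delta n$, and hence every pattern of size less than
\[
\frac{\delta_A\delta_B-\gamma\sqrt{\delta_A\delta_B}}{2(1-\gamma)}\cdot\Delta n\;.
\]
\end{theorem}

\begin{IEEEproof}
Let $(\bm f,\bm w)\in\cQ$ with $\bm f\ne\Xi(\bm c)$, and take $\lambda$ from Proposition~\ref{prop:global}. By~(\ref{eq:cost}),
\[
\frac\lambda2\Big(\cost(\bm f)-\cost(\Xi(\bm c))\Big)
\ge\sum_{e\,:\,y_e=c_e}\rho_ep_e-\sum_{e\,:\,y_e\ne c_e}\rho_em_e\;.
\]
Since $T_e\le1$, we have $\rho_eT_e\ge T_e-(1-\rho_e)$. Together with $p_e\ge T_e$ and $-m_e\ge T_e-2$, this yields
\[
\rho_ep_e\ge T_e-(1-\rho_e)\;,\qquad-\rho_em_e\ge T_e-(1+\rho_e)\;.
\]
So the difference of the two sums is at least $\sum_{e\in E}T_e$ minus the left-hand side of~(\ref{eq:Forney}). This is positive by Proposition~\ref{prop:global}. Thus every optimal point has $\bm f=\Xi(\bm c)$.
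\end{IEEEproof}

Condition~(\ref{eq:Forney}) is Forney's generalized minimum distance criterion~\cite{Forney} for a code of minimum distance $D\Delta n$.

\section{Tightness of the Bound}
\label{sec:tight}

Next, we plant a codeword of relative weight close to $D$ in a graph with a prescribed eigenvalue bound. Two codes are called \emph{equivalent} if one is obtained from the other by permuting the coordinates and multiplying them by nonzero scalars.

\begin{theorem}
\label{thm:tight}
Let $\delta_A,\delta_B\in(0,1)$ be rational, let $0<\gamma<\sqrt{\delta_A\delta_B}$, and let $\eps>0$. There is an integer $\Delta_0$ with the following property. Take any positive multiple $\Delta$ of $\Delta_0$, and any two linear codes of length $\Delta$ over $\ff$ with minimum distances exactly $\delta_A\Delta$ and $\delta_B\Delta$. Then there are codes $\code_A,\code_B$ equivalent to them, and arbitrarily large graphs $\graph$ with $\gamma_\graph\le\gamma$, such that $\Code$ has a nonzero codeword of relative weight less than $D+\eps$.
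\end{theorem}

\begin{IEEEproof}
Since $\gamma>0$, we have $\Pi(\delta_A\delta_B)<0$. Therefore $D<\delta_A\delta_B$, and $\Pi$ is negative between these two points. Choose a rational $x$ with $D<x<\min\{D+\eps,\delta_A\delta_B\}$. Put $a=x/\delta_A$ and $b=x/\delta_B$, so that $ab<x<\min\{a,b\}$ and $a,b<1$.

Choose a positive integer $N$ for which $aN$ and $bN$ are integers. For $1\le i,j\le N$, let $g_i=1-a$ if $i\le aN$ and $g_i=-a$ otherwise, and let $h_j=1-b$ if $j\le bN$ and $h_j=-b$ otherwise. Define the $N\times N$ matrix $R$ by
\[
N R_{ij}=1+\frac{(x-ab)\,g_ih_j}{a(1-a)\,b(1-b)}\;.
\]
The right-hand side takes the values
\[
\frac{x}{ab}\;,\qquad\frac{a-x}{a(1-b)}\;,\qquad\frac{b-x}{(1-a)b}\;,\qquad1+\frac{x-ab}{(1-a)(1-b)}\;,
\]
which are positive and rational. As $\sum_ig_i=\sum_jh_j=0$, all rows and columns of $R$ sum to $1$. Its nonzero singular values are $1$ and
\[
\frac{x-ab}{\sqrt{a(1-a)\,b(1-b)}}=\frac{\delta_A\delta_B-x}{\sqrt{(\delta_A-x)(\delta_B-x)}}<\gamma\;.
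\]
Choose $\Delta_0$ so that all $\Delta_0R_{ij}$ are integers not smaller than $3$, and $3N/\sqrt{\Delta_0}\le\gamma$.

Let $A$ and $B$ be unions of disjoint sets $A_1,\dots,A_N$ and $B_1,\dots,B_N$, each of size $\ell$. Join $A_i$ to $B_j$ by a simple $\Delta R_{ij}$-regular bipartite graph whose second singular value is at most $3\sqrt\Delta$. Such graphs exist for all large even $\ell$. Indeed, by Friedman's theorem~\cite{Friedman}, for fixed $r\ge3$ and large even $\ell$ there is a simple $r$-regular graph on $\ell$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{r-1}+1$, and we take its bipartite double cover.

The resulting graph $\graph$ is $\Delta$-regular. Its biadjacency matrix acts as $\Delta R$ on the vectors that are constant on each part. It maps vectors that sum to zero on each part to vectors of the same kind, and on these its norm is at most $3N\sqrt\Delta\le\gamma\Delta$. Hence $\gamma_\graph\le\gamma$, and in particular $\graph$ is connected.

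Let $A'=\bigcup_{i\le aN}A_i$ and $B'=\bigcup_{j\le bN}B_j$. Each vertex of $A'$ has $\Delta x/a=\delta_A\Delta$ neighbors in $B'$, and each vertex of $B'$ has $\delta_B\Delta$ neighbors in $A'$. Order $V$ so that $A'\cup B'$ comes first. Choose the equivalent code $\code_A$ to contain the word made of $\delta_A\Delta$ ones followed by zeros, and choose $\code_B$ likewise. The indicator vector of the edges between $A'$ and $B'$ then belongs to $\Code$. Its relative weight is $a\delta_A=x<D+\eps$.
\end{IEEEproof}

Consequently, for these parameters, no decoder corrects a fixed fraction of errors larger than $D/2$ in all the codes that satisfy~(\ref{eq:assumptions}).

\section{Using Reed--Solomon Constituent Codes}
\label{sec:GRS}

For fixed $\Delta$ and $q$, the program~(\ref{eq:LP}) has size linear in $n$. In this section, $\Delta$ and $q$ may grow. We take $\code_A$ and $\code_B$ to be GRS codes with relative minimum distances exactly $\delta_A$ and $\delta_B$, and we set all $\rho_e=1$. Fix a rational $\eps>0$ such that~(\ref{eq:assumptions}) also holds for $\delta_A-\eps$ and $\delta_B-\eps$, and put
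\[
D_\eps=D(\delta_A-\eps,\,\delta_B-\eps,\,\gamma)\;,\qquad M=\lceil4q\Delta/\eps\rceil\;.
\]
We will enlarge the set of local codewords so that the analysis above remains valid, while the variables of the program can be generated efficiently.

Consider a vertex $v$, and let $k=\Delta-d$. Let $\Sigma$ be the set of vectors $\bm x=(x_e^{(\alpha)})_{e\in E(v),\,\alpha\in\ff}$ in which each block $(x_e^{(\alpha)})_{\alpha\in\ff}$ is a probability vector. We identify a word $\bm b$ with $\Xi(\bm b)\in\Sigma$. Distinct codewords then have inner product at most $k$. More generally, $\Delta-\langle\bm x,\bm x'\rangle$ is the expected distance between two independent random words whose symbols are distributed according to $\bm x$ and $\bm x'$.

{\em Definition:} A vector $\bm x\in\Sigma$ is \emph{diffuse} if its entries are multiples of $1/M$, $\|\bm x\|^2\le k+2\eps$, and $\langle\bm x,\bm b\rangle\le k+2\eps$ for all $\bm b\in\code(v)$.

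Given sets $\cD(v)$ of codewords and diffuse vectors, we replace~(\ref{eq:LP}) by
\begin{equation}
\bm w\ge0\;,\qquad
\sum_{\bm x\in\cD(v)}w_{v,\bm x}=1\;,\qquad
f_e^{(\alpha)}=\sum_{\bm x\in\cD(v)}w_{v,\bm x}\,x_e^{(\alpha)}\;.
\label{eq:LP-ext}
\end{equation}

\begin{lemma}
\label{lem:extended}
Let $\bm c\in\Code$ and $2\,\dist(\bm y,\bm c)<D_\eps\Delta n$. If $(\bm f,\bm w)$ satisfies~(\ref{eq:LP-ext}) and $\cost(\bm f)\le\cost(\Xi(\bm c))$, then $\bm f=\Xi(\bm c)$.
\end{lemma}

\begin{IEEEproof}
Give weight zero to the codewords outside $\cD(v)$. Split each diffuse vector into two copies with half the weight each. Call the codewords and these copies \emph{items}, and regard the items as independent random words. Any two distinct items have inner product at most $k+2\eps$; for two diffuse items this follows from the Cauchy--Schwarz inequality. Their expected distance is thus at least $d-2\eps\ge d-\eps\Delta$.

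Let $p_v$ be $\lambda$ times the total weight of the items other than $\bm c_v$. Let $m_v$ be $\lambda$ times the largest weight of a \emph{codeword} other than $\bm c_v$. The proof of Lemma~\ref{lem:local} now applies with $d-\eps\Delta$ in place of $d$, once distances, and masses of the sets $\{\bm b:b_e\ne\alpha\}$, are replaced by their expectations. In its Case~1, each diffuse item has mass at most $p_v/2\le1$, so the two sampled items are distinct. In its Case~2 and in part (b), the item of mass $m_v$ is a codeword, as before.

The rest of Sections~\ref{sec:local} and~\ref{sec:main} uses $\bm w$ only through Lemma~\ref{lem:local}, the inequalities $0\le m_v\le p_v$, and the proportionality of $p_v$ and $m_v$ to $\lambda$. So the proof of Theorem~\ref{thm:main} applies with $D_\eps$ in place of $D$.
\end{IEEEproof}

We use three known algorithmic facts. Running times are also polynomial in the bit length of the rational inputs.
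\begin{enumerate}
\item[(F1)] Given a rational $\bm x\in\Sigma$, one can list all $\bm b\in\code(v)$ with $\langle\bm x,\bm b\rangle\ge\sqrt k\,\|\bm x\|+\eps/2$ in time polynomial in $\Delta$, $q$ and $1/\eps$. This is soft-decision list decoding of GRS codes~\cite{GS},~\cite{KV},~\cite[Ch.~6]{Guruswami}.
\item[(F2)] In polynomial time one can find the point of least norm in an explicitly given rational polyhedron, or decide that the polyhedron is empty~\cite{KTK}.
\item[(F3)] Suppose that a finite system of linear inequalities in $N$ variables, each of bit length at most $N'$, is infeasible. Given an oracle that returns, for any rational point, an inequality of the system which it violates, the ellipsoid method finds an infeasible subsystem. The time and the number of calls are polynomial in $N$ and $N'$~\cite[Ch.~6]{GLS}.
\end{enumerate}

The use of a point of least norm in the next lemma follows the covering lemmas of~\cite{AJQST},~\cite{JST}.

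\begin{lemma}
\label{lem:oracle}
There is an algorithm which takes a rational vector $\bm\tau$ and a rational number $\beta$, and does one of the following. Either it returns a codeword or a diffuse vector $\bm x$ with $\langle\bm\tau,\bm x\rangle\le\beta$, or it correctly reports that no codeword of $\code(v)$ satisfies this inequality. Its running time is polynomial in $\Delta$, $q$, $1/\eps$ and the input length.
\end{lemma}

\begin{IEEEproof}
Call a codeword $\bm b$ \emph{good} if $\langle\bm\tau,\bm b\rangle\le\beta$. We keep a list $\cL$ of codewords that are not good; initially it is empty. All good codewords lie in the polytope
\[
H=\big\{\bm x\in\Sigma\;:\;\langle\bm\tau,\bm x\rangle\le\beta,\ \ \langle\bm x,\bm z\rangle\le k\text{ for all }\bm z\in\cL\big\}\;.
\]
If $H$ is empty, report that there is no good codeword. Otherwise find its point $\bm x$ of least norm by (F2). This point satisfies
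\begin{equation}
\langle\bm x,\bm x'\rangle\ge\|\bm x\|^2\qquad\text{for all }\bm x'\in H\;.
\label{eq:min-norm}
\end{equation}
Let $K=\max\{\|\bm x\|^2,k+\eps\}$. Since $\sqrt k\,\|\bm x\|\le(k+\|\bm x\|^2)/2\le K-\eps/2$, we can find by (F1) all codewords $\bm z$ with $\langle\bm x,\bm z\rangle\ge K$. We then proceed as follows.
\begin{itemize}
\item Such a codeword $\bm z$ exists. If it is good, return it. Otherwise add it to $\cL$ and start a new round.
\item There is none, and $\|\bm x\|^2\ge k+\eps$. By~(\ref{eq:min-norm}) no codeword lies in $H$, so report that there is no good codeword.
\item There is none, and $\|\bm x\|^2<k+\eps$. In each block, round the entries of $\bm x$ down to multiples of $1/M$, and move the remainder to a symbol with the smallest entry of $\bm\tau$. This does not increase $\langle\bm\tau,\bm x\rangle$, and it changes $\bm x$ by at most $2q\Delta/M\le\eps/2$ in the $\ell_1$ norm. So $\|\bm x\|^2$ and each $\langle\bm x,\bm b\rangle$ grow by at most $\eps$. The rounded vector is diffuse; return it.
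\end{itemize}
If $\bm x'$ is the point of least norm after $\bm z$ has been added to $\cL$, then $\langle\bm x-\bm x',\bm z\rangle\ge\eps$. As $\|\bm z\|^2=\Delta$, inequality~(\ref{eq:min-norm}) gives
\[
\|\bm x'\|^2\ge\|\bm x\|^2+\|\bm x'-\bm x\|^2\ge\|\bm x\|^2+\eps^2/\Delta\;.
\]
Squared norms in $\Sigma$ are at most $\Delta$, so the number of rounds is $O(\Delta^2/\eps^2)$.
\end{IEEEproof}

We now run the ellipsoid method on the dual with this relaxed oracle, in the manner of Carr and Vempala~\cite{CV}.

\begin{theorem}
\label{thm:GRS}
Let $\code_A$ and $\code_B$ be GRS codes with relative minimum distances $\delta_A,\delta_B<1$. Let $0<\eps<\min\{\delta_A,\delta_B\}$ be rational, and let $\gamma_\graph\le\gamma<\sqrt{(\delta_A-\eps)(\delta_B-\eps)}$. Then every error pattern of size less than $\frac12D_\eps\Delta n$ in a codeword of $\Code$ can be corrected in time polynomial in $\Delta n$, $q$, $1/\eps$ and the bit length of $\eps$.
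\end{theorem}

\begin{IEEEproof}
Suppose first that $t=\dist(\bm y,\bm c)$ is known, so that $\cost(\Xi(\bm c))=2t-|E|$. Consider the following system in the variables $\mu$, $\sigma_v$ and $\bm\tau_v=(\tau_{v,e}^{(\alpha)})_{e\in E(v),\,\alpha\in\ff}$:
\begin{align}
&\mu\ge0\;,\qquad\sum_{v\in V}\sigma_v\ge\mu\,(2t-|E|)+1\;,\label{eq:dual-1}\\
&\tau_{u,e}^{(\alpha)}+\tau_{v,e}^{(\alpha)}=\mu\,\gamma_e^{(\alpha)}&&\text{for }e=\{u,v\}\in E,\ \alpha\in\ff\;,\label{eq:dual-2}\\
&\langle\bm\tau_v,\bm x\rangle\ge\sigma_v&&\text{for }v\in V,\ \bm x\in\cD(v)\;.\label{eq:dual-3}
\end{align}
By Farkas' lemma, it is infeasible if and only if~(\ref{eq:LP-ext}) has a solution with $\cost(\bm f)\le2t-|E|$. Because of $\bm c$, it is infeasible already for $\cD(v)=\code(v)$.

Let $\cD(v)$ consist of all codewords and all diffuse vectors. We describe an oracle for (F3). Given a rational point, check~(\ref{eq:dual-1}) and~(\ref{eq:dual-2}) directly. If they hold, then some codeword $\bm b$ at some vertex $v$ violates~(\ref{eq:dual-3}). It satisfies $\langle\bm\tau_v,\bm b\rangle\le\sigma_v-1/Q$, where $Q$ is a common denominator of the coordinates of the point. Apply Lemma~\ref{lem:oracle} at each vertex $v$, with $\bm\tau=\bm\tau_v$ and $\beta=\sigma_v-1/Q$. At least one call returns a violated inequality~(\ref{eq:dual-3}).

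All inequalities have polynomial bit length, since the entries of diffuse vectors are multiples of $1/M$. Thus (F3) yields subsets of the $\cD(v)$, of polynomial size, for which the system is still infeasible. For these subsets, we find by linear programming a solution of~(\ref{eq:LP-ext}) with $\cost(\bm f)\le2t-|E|$. By Lemma~\ref{lem:extended}, $\bm f=\Xi(\bm c)$.

Since $t$ is unknown, run this procedure for $t=0,1,\dots,|E|$, and abandon a run if one of its steps fails or it exceeds the time bound. Among the codewords of $\Code$ obtained, output one nearest to $\bm y$. The word $\bm c$ is among them, and by Lemma~\ref{lem:extended} it is the unique nearest codeword.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

For $\delta_A=\delta_B=\delta$, Theorem~\ref{thm:main} gives the fraction $\delta(\delta-\gamma)/(2(1-\gamma))$. As $\gamma\to0$ it tends to $\frac12\delta^2$, which is the value asked for in~\cite{Skachek}. At a fixed degree, the coefficient of $\gamma$ matters as much as the leading constant. For a Ramanujan graph, with $\gamma=2\sqrt{\Delta-1}/\Delta$, the bounds~(\ref{eq:old-LP}) and~(\ref{eq:old-GMD}) are positive only if the constituent distance exceeds $4\sqrt{\Delta-1}$. Theorem~\ref{thm:main} needs it to exceed only $2\sqrt{\Delta-1}$, and so it covers codes of higher rate.

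Table~\ref{tab:compare} shows the three bounds for GRS constituent codes of length $\Delta=256$ and for $\gamma=1/8$. This value of $\gamma$ is valid for Ramanujan graphs of that degree. The rate bound is $2r-1$, where $r$ is the rate of the constituent code. A dash means that the corresponding result does not apply.

\begin{table}[htb]
\centering
\begin{tabular}{|l||c|c|c|c|c|}
\hline
Constituent distance $\delta\Delta$ & 49 & 65 & 81 & 97 & 113\\
\hline
Lower bound on the rate of $\Code$ & 0.625 & 0.5 & 0.375 & 0.25 & 0.125\\
\hline\hline
LP decoder, bound~(\ref{eq:old-LP}) & -- & 0 & 0.558 & 1.339 & 2.344\\
\hline
Iterative decoder, bound~(\ref{eq:old-GMD}) & -- & 0.057 & 1.201 & 2.791 & 4.828\\
\hline
LP decoder, Theorem~\ref{thm:main} & 0.726 & 1.870 & 3.461 & 5.498 & 7.981\\
\hline
\end{tabular}
\caption{Guaranteed fraction of correctable errors, in percent, for $\Delta=256$ and $\gamma=1/8$.}
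\label{tab:compare}
\end{table}

The optimality in Theorem~\ref{thm:tight} concerns guarantees that depend only on $\delta_A$, $\delta_B$ and $\gamma$. A particular code may have a larger minimum distance, and for small $\gamma$ the list decoders of~\cite{JST},~\cite{ST},~\cite{JS} go beyond $D/2$. Our decoders run in polynomial time, whereas the decoder of~\cite{RS} runs in linear time; we have made no attempt to optimize the running time.

\end{document}
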